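\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\m}{\mathrm{m}}
\newcommand{\eps}{\varepsilon}

\title{Second-order dynamical systems for nonconvex minimization:\\ scalar quadratics are the worst case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask for which coefficients the system $\ddot x+\alpha(t)\dot x+\beta(t)\nabla g(x)=0$ behaves like a gradient flow on smooth nonconvex functions. For all coefficients that make the mechanical energy nonincreasing, we bound the energy dissipated on an arbitrary function with $L$-Lipschitz gradient from below by the relative energy loss on one-dimensional quadratics. The constant depends neither on the coefficients nor on the dimension. It follows that Kurdyka's length estimate holds for all such functions, uniformly in the starting time, if and only if it holds for the functions $\lambda x^2/2$ with $L/4<\lambda\le L$. This is in turn equivalent to one explicit nonresonance condition, which allows unbounded and intermittent damping. Under this condition, bounded trajectories converge for every Kurdyka--\L{}ojasiewicz (KL) function, with the rates of a gradient flow in an explicit clock. Examples show that the equivalence fails if one omits a single value of $\lambda$, the uniformity in the starting time, or the monotonicity of the energy.
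\end{abstract}

\section{Introduction}

We study the system
\begin{equation}\label{DS}\tag{DS}
\ddot x(t)+\alpha(t)\dot x(t)+\beta(t)\nabla g(x(t))=0,\qquad x(t_0)=u_0,\quad \dot x(t_0)=v_0,
\end{equation}
as a method for the problem
\begin{equation}\tag{P}
\inf_{x\in\R^n}g(x).
\end{equation}
The objective belongs to the class $\F_L$ of differentiable functions, in any finite dimension, whose gradient is $L$-Lipschitz. No convexity is assumed. We call the pair $(\alpha,\beta)$ \emph{admissible} if $\alpha$ is continuous, $\beta$ is positive and $C^1$, and
\[
2\alpha\beta+\dot\beta\ge0,\qquad \int_{t_0}^{+\infty}\sqrt{\beta}=+\infty .
\]
The inequality says precisely that the energy
\[
E(t)=g(x(t))+\frac{\|\dot x(t)\|^2}{2\beta(t)}
\]
is nonincreasing along all trajectories. Every pair with $\alpha\ge0$ and $\beta$ nondecreasing is admissible.

Karapetyants and L\'aszl\'o \cite{KL} consider positive nondecreasing $\alpha$ and $\beta$. They obtain finite length, convergence and rates in the KL setting from ten conditions that link $\alpha$, $\beta$, $L$ and an auxiliary function. The coefficients in their strongly convex model case are the same as those in their nonconvex examples. This suggests a question: \emph{do nonconvex objectives demand anything more of the coefficients than the simplest convex ones do?} We show that they do not. A pair can be certified for all KL functions in $\F_L$ by testing it on the scalar equations
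\begin{equation}\label{Q}\tag{Q$_\lambda$}
\ddot x+\alpha(t)\dot x+\lambda\beta(t)x=0,
\end{equation}
which correspond to $g(x)=\lambda x^2/2$. This leads to a single condition that is both necessary and sufficient.

\subsection{Related results}

For $\beta\equiv1$ and constant damping, convergence of bounded trajectories was proved by Haraux and Jendoubi \cite{HJ98} for analytic $g$, and by B\'egout, Bolte and Jendoubi \cite{BBJ} under a KL inequality. Damping that stays between two positive constants is treated in \cite{BCL,MFO}. Further sufficient conditions are known for slowly vanishing damping \cite{HJ13} and for wave equations with time-dependent damping \cite{JX}. Unbounded coefficients appear in \cite{La,KL}. After the change of time of Section~\ref{sec:clock}, the explicit families in these two papers have $\beta\equiv1$ and a damping that tends to a positive constant.

Irregular damping has a long history in stability theory. For $\ddot x+a(t)\dot x+\lambda x=0$ with $\inf a>0$, Smith \cite{Sm} characterized asymptotic stability by the divergence of a double integral, which is our clock $\tau$. Hatvani and Totik \cite{HT} replaced $\inf a>0$ by a lower bound on the integrals of $a$ over intervals of a fixed length less than $\pi/\sqrt\lambda$. Sufficient conditions for uniform asymptotic stability are given in \cite{IS}, and pulsating damping is exploited in \cite{GGH}. The nonlinear results of this theory that we know, such as \cite{PS,Su}, concern an isolated stable equilibrium.

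We have not found an earlier result that reduces the nonconvex problem to the linear one. For the discrete heavy ball method such a reduction is false, even for strongly convex $g$, by an example of Lessard, Recht and Packard \cite{LRP}.

Our proof draws on three classical ideas. Damped motion is compared with undamped motion, as Haraux \cite{Ha} did for linear equations. An undamped motion that is at rest twice is periodic, which is the principle behind Seifert's brake orbits \cite{Se}. Finally, a Lipschitz constant bounds periods from below, as in Yorke's theorem \cite{Yo}. The new ingredients are a quantitative combination of the last two facts (Proposition~\ref{prop:rest}) and a comparison argument that needs no upper or lower bound on the damping.

\subsection{A model result}

For an interval $I=[s,t]\subset[t_0,+\infty)$ and $\lambda\ge0$, let
\[
\tau_\lambda(I)=\int_s^t\!\!\int_s^q\beta(p)\,e^{-\int_p^q\alpha}\cos\Big(2\sqrt\lambda\int_p^q\sqrt\beta\Big)\,dp\,dq .
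\]
We write $\tau(I)=\tau_0(I)$ and $\tau(t)=\tau([t_0,t])$. Thus $\tau(t)$ is the distance that \eqref{DS} travels from rest when $g$ is linear with unit slope. The nonresonance condition is
\[
\textbf{(NR)}\qquad \sup_{I}\ \frac{\tau(I)}{1+\tau_\lambda(I)}<+\infty\qquad\text{for each }\lambda\in(L/4,L].
\]
Lemma~\ref{lem:nu} shows that $\tau_\lambda(I)\ge0$. The next statement collects the main points of Theorems~\ref{thm:equiv}, \ref{thm:conv} and~\ref{thm:rates}.

\begin{theorem}\label{thm:model}
Let $(\alpha,\beta)$ be admissible, with $\tau(t)\to+\infty$. Then \textbf{\textup{(NR)}} holds if and only if, for each $\lambda\in(L/4,L]$, the solutions of \eqref{Q} satisfy $\int_s^\infty|\dot x|\le C_\lambda\sqrt{E(s)}$ for all $s\ge t_0$.

In that case, for every KL function $g\in\F_L$, every bounded trajectory converges to a critical point $\bar x$. If $\varphi$ is a desingularizing function of $g$ at $\bar x$, then for all large $s$
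\[
\boxed{\int_s^{+\infty}\|\dot x\|\le C\Big(\varphi\big(E(s)-g(\bar x)\big)+\sqrt{E(s)-g(\bar x)}\Big),}
\]
where $C$ depends only on $\alpha$, $\beta$ and $L$. If $g$ has \L{}ojasiewicz exponent $\theta$ at $\bar x$, then
\[
\boxed{\|x(t)-\bar x\|=O\big(e^{-c\tau(t)}\big)\ \text{ for }\theta=\tfrac12,\qquad
\|x(t)-\bar x\|=O\Big(\tau(t)^{-\frac{1-\theta}{2\theta-1}}\Big)\ \text{ for }\theta>\tfrac12 .}
\]
\end{theorem}

The condition characterizes the uniform length estimate. It is not necessary for mere convergence on a particular objective, which can also occur with vanishing damping. The inequality behind the theorem (Theorem~\ref{thm:comp}) holds for every admissible pair.

\subsection{The outline of the paper}

Section~\ref{sec:clock} normalizes time and establishes the properties of $\tau$. Section~\ref{sec:energy} compares nonlinear and linear dissipation. Section~\ref{sec:KL} contains the equivalence theorem and the convergence of trajectories, and Section~\ref{sec:rates} gives the rates. Section~\ref{sec:sharp} treats strongly convex objectives and the counterexamples. The appendices contain a construction of monotone coefficients and the facts we use about the KL property.

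\section{Normalized time and the clock}\label{sec:clock}

By the Cauchy--Lipschitz theorem, \eqref{DS} has a unique global $C^2$ solution. In the \emph{normalized time} $\int_{t_0}^t\sqrt\beta$ it becomes
\begin{equation}\label{eq:norm}
\ddot x+a\dot x+\nabla g(x)=0,\qquad\text{where}\quad a=\frac{\alpha}{\sqrt\beta}+\frac{1}{2\beta^{3/2}}\frac{d\beta}{dt}\ge0 .
\end{equation}
This substitution preserves the energy, the length of the trajectory and the integrals $\tau_\lambda$. \emph{All proofs are therefore written for \eqref{eq:norm}}, where $\dot E=-a\|\dot x\|^2$.

For $I=[s,t]$ we call $\m(I)=\int_Ia$ the \emph{mass} of $I$, and we put
\[
k(p,q)=e^{-\int_p^qa},\qquad w(I)=1-k(s,t)\le\min\{1,\m(I)\}.
\]
Then $\tau(I)$ is the integral of $k$ over the triangle $s<p<q<t$. In particular $\tau$ is superadditive: its sum over nonoverlapping subintervals of $I$ is at most $\tau(I)$.

\begin{lemma}\label{lem:clock}
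Let $I=[s,t]$.
\begin{itemize}
\item[(i)] $|I|^2\le2e^{\m(I)}\tau(I)$ and $2\tau(I)\le|I|^2$.
\item[(ii)] Both $\int_Ik(s,q)\,dq$ and $\int_Ik(p,t)\,dp$ are at most $\sqrt{2\tau(I)}$.
\item[(iii)] If $I$ is cut into consecutive intervals $I_1,\dots,I_N$, then $\sqrt{\tau(I)}\le\sum_j\sqrt{\tau(I_j)}$. If $I_2,\dots,I_{N-1}$ have mass at least $m>0$, then also $\tau(I)\le C_m\sum_j\tau(I_j)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from $e^{-\m(I)}\le k\le1$. For (ii), square the integrals and note that $k(s,p)k(s,q)$ and $k(p,t)k(q,t)$ are at most $k(p,q)$ when $p<q$. By (ii), for $i<j$,
\[
\iint_{I_i\times I_j}k\le2\sqrt{\tau(I_i)\tau(I_j)}\ e^{-\m(I_{i+1})-\dots-\m(I_{j-1})}.
\]
Summing over $i<j$ gives (iii), with $C_m=1+2/(1-e^{-m})$.
\end{proof}

On the same triangle we introduce the measure $d\nu=a(p)a(q)k(p,q)\,dp\,dq$, and we set
\[
J_\lambda(I)=\int\sin^2\big(\sqrt\lambda\,(q-p)\big)\,d\nu .
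\]
Like $\tau$, this quantity is monotone and superadditive in $I$. For a continuous function $f\ge0$ we write
\[
[f](p,q)=f(p)+f(q)+\int_p^qaf .
\]

\begin{lemma}\label{lem:nu}
Let $w=w(I)$ and $\lambda>0$. Then
\begin{itemize}
\item[(i)] $J_\lambda(I)\le2\lambda\tau_\lambda(I)\le J_\lambda(I)+2$;
\item[(ii)] $\int(q-p)^2\,d\nu\le11w^2\tau(I)$;
\item[(iii)] $\int[f]^2\,d\nu\le12w\int_Iaf^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\psi\in C^2$ with $\psi(0)=\psi'(0)=0$. Integration by parts in $q$ and then in $p$ gives
\begin{align*}
\iint k(p,q)\psi''(q-p)\,dp\,dq={}&\int\psi(q-p)\,d\nu+k(s,t)\psi(t-s)\\
&+\int_Ia(p)k(p,t)\psi(t-p)\,dp+\int_Ia(q)k(s,q)\psi(q-s)\,dq .
\end{align*}
The last three terms have total weight $(1-w)+w+w\le2$. The choice $\psi(h)=\sin^2(\sqrt\lambda h)$ proves (i).

The choice $\psi(h)=h^2$ gives $\int(q-p)^2d\nu\le2\tau(I)$. This proves (ii) if $\m(I)\ge1$, since then $w\ge1/2$. If $\m(I)<1$, then $\nu$ has total measure at most $\m(I)^2/2\le2w^2$, and $|I|^2\le2e\tau(I)$. So (ii) holds in this case too.

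For (iii), the $\nu$-integrals of $f(p)^2$ and of $f(q)^2$ are each at most $w\int_Iaf^2$. Moreover $(\int_p^qaf)^2\le(\int_p^qa)(\int_p^qaf^2)$, and for each $r\in I$
\[
\int_{\{p<r<q\}}\Big(\int_p^qa\Big)d\nu=\int_0^{\m([s,r])}\!\!\int_0^{\m([r,t])}(u+v)e^{-u-v}\,dv\,du\le2w .
\]
By Fubini's theorem, the $\nu$-integral of $(\int_p^qaf)^2$ is at most $2w\int_Iaf^2$. Adding the three bounds and multiplying by $3$ gives (iii).
\end{proof}

\section{Energy analysis}\label{sec:energy}

For $I=[s,t]$, let
\[
\kappa_\lambda(I)=\min\Big\{1-\frac{E(t)}{E(s)}:\ x\text{ is a nonzero solution of \eqref{Q}}\Big\}
\]
be the fraction of energy that the linear equation is guaranteed to lose on $I$. We first estimate it by $J_\lambda(I)$, using the standard Pr\"ufer angle.

\begin{lemma}\label{lem:lin}
One has $\kappa_\lambda(I)\le2w(I)$, $\ \kappa_\lambda(I)\ge1-e^{-J_\lambda(I)/6}$ and $w(I)\kappa_\lambda(I)\le48J_\lambda(I)$.
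\end{lemma}

\begin{proof}
We drop $I$ and $\lambda$ from the notation and put $\omega=\sqrt\lambda$. We may assume $w>0$. Writing $\omega x-i\dot x=\sqrt{2E}\,e^{i\vartheta}$, we find
\[
\dot E=-2aE\sin^2\vartheta,\qquad\dot\vartheta=\omega-a\sin\vartheta\cos\vartheta .
\]
The first equation gives $\kappa\le1-k(s,t)^2\le2w$. Integrating the second and using the subadditivity of $|\sin|$, we get $|\sin\omega(q-p)|\le[\,|\sin\vartheta|\,](p,q)$. By Lemma~\ref{lem:nu}(iii),
\[
J\le12\int_Ia\sin^2\vartheta=6\log\frac{E(s)}{E(t)},
\]
which is the second claim.

For the third claim, observe that $W=e^{2i\vartheta}$ satisfies
\[
\dot W=2i\omega W+a(1-W)-\tfrac a2(1-W)^2 .
\]
Fix $r\in I$ and take a solution with $W(s)=e^{2i\omega(s-r)}$. Let $M$ solve $\dot M=2i\omega M+a(1-M)$ with $M(s)=W(s)$. Then
\[
1-M(q)=k(s,q)\big(1-e^{2i\omega(q-r)}\big)+\int_s^qa(p)k(p,q)\big(1-e^{2i\omega(q-p)}\big)dp .
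\]
The weights on the right add up to one, so Jensen's inequality yields
\[
B:=\int_Ia|1-M|^2\le4\int_Ia(q)k(s,q)\sin^2\omega(q-r)\,dq+4J .
\]
Average the last integral over $r$ with the probability density $a(r)k(s,r)/w$. Since $k(s,q)k(s,r)\le k(\min\{q,r\},\max\{q,r\})$, the average is at most $2J/w$. Hence we can choose $r$ so that $B\le12J/w$.

It remains to show that $\kappa\le4B$. This is trivial if $B\ge1/4$, so let $B<1/4$. The difference $V=W-M$ vanishes at $s$, and as long as $|V|\le1/2$ it satisfies
\[
\frac d{dt}|V|^2\le-2a|V|^2+2a|V|\big(|1-M|^2+|V|^2\big)\le-a|V|^2+a|1-M|^2 .
\]
Thus $|V|$ never reaches $1/2$, and $\int_Ia|V|^2\le B$. Consequently
\[
\kappa\le\log\frac{E(s)}{E(t)}=\frac12\int_Ia|1-W|^2\le2B.\qedhere
\]
\end{proof}

We turn to general objectives. An \emph{undamped solution} is a solution $y:\R\to\R^n$ of $\ddot y+\nabla g(y)=0$. For a solution $x$ of \eqref{eq:norm} we put $\eps(p,q)=[\,\|\dot x\|\,](p,q)$.

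\begin{lemma}\label{lem:elem}
Let $g\in\F_1$, let $x$ solve \eqref{eq:norm}, and let $y$ be an undamped solution.
\begin{itemize}
\item[(i)] The function $\Delta=\|x-y\|+\|\dot x-\dot y\|$ satisfies $\Delta(q)\le e^{|q-p|}\big(\Delta(p)+\big|\int_p^qa\|\dot x\|\big|\big)$ for all $p,q$.
\item[(ii)] The function $Z=\|\dot y\|+\|\nabla g(y)\|$ satisfies $e^{-|r|}Z(0)\le Z(r)\le e^{|r|}Z(0)$.
\item[(iii)] If $0\le q-p\le1/2$, then
\[
\max_{[p,q]}\|\dot x\|\le3\eps(p,q),\qquad(q-p)\big(\|\dot x(p)\|+\|\nabla g(x(p))\|\big)\le2\eps(p,q).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Almost everywhere we have $|\dot\Delta|\le\Delta+a\|\dot x\|$ and $|\dot Z|\le Z$. Gronwall's lemma gives (i) and (ii).

For (iii), put $h=q-p$, $\eps=\eps(p,q)$, $v=\max_{[p,q]}\|\dot x\|$ and $f=\nabla g(x(p))$. For $r\in[p,q]$,
\[
\Big\|\dot x(r)-\dot x(p)+\int_p^ra\dot x+(r-p)f\Big\|\le\frac{vh^2}2 .
\]
Taking $r=q$ gives $h\|f\|\le\eps+vh^2/2$. Taking the maximum over $r$ then gives $v\le2\eps+vh^2$. Therefore $v\le8\eps/3$ and $h\|f\|\le4\eps/3$, while $h\|\dot x(p)\|\le\eps/2$.
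\end{proof}

The next proposition explains why nonconvexity does no harm. An undamped motion released from rest can be slow only at times when a suitable harmonic oscillator is slow.

\begin{proposition}\label{prop:rest}
For every $\Lambda>1$ and $R>0$ there is $C>0$ with the following property. If $g\in\F_1$ and $y$ is an undamped solution with $\dot y(0)=0$, then there is $\lambda\in[\Lambda/4,\Lambda]$ such that
\[
\|\nabla g(y(0))\|\,\big|\sin(\sqrt\lambda\,r)\big|\le C\|\dot y(r)\|\qquad\text{for all }|r|\le R .
\]
\end{proposition}

\begin{proof}
We may assume that $R\ge1$ and $G=\|\nabla g(y(0))\|>0$. Replacing $g$ by $G^{-2}g(G\,\cdot)$ and $y$ by $y/G$, we may also assume $G=1$. By Lemma~\ref{lem:elem}(ii), the speed $\rho=\|\dot y\|$ satisfies $|\dot\rho(r)|\le e^{|r|}$ almost everywhere. It has three further properties:
\begin{align}
|\rho(r+h)-\rho(r-h)|&\le2e^{|h|}\rho(r)&&\text{for all }r,h,\label{R1}\\
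|q-p|&\le2e^{\max\{|p|,|q|\}}\big(\rho(p)+\rho(q)\big)&&\text{for }|q-p|\le1/2,\label{R2}\\
\rho(r)&\ge\sin r&&\text{for }0\le r\le\pi.\label{R3}
\end{align}
For \eqref{R1}, apply Lemma~\ref{lem:elem}(i) with $a=0$ to the solutions $y(r+\cdot)$ and $y(r-\cdot)$. In particular, $\rho$ is even. Inequality \eqref{R2} follows from parts (ii) and (iii) of the same lemma.

For \eqref{R3}, note that $v=\dot y$ has a locally Lipschitz derivative, with $\|\dot v(0)\|=1$ and $\|\ddot v\|\le\|v\|$ almost everywhere. Let $(0,b)\subset(0,\pi)$ be the largest interval of this form on which $\rho>0$. There $\ddot\rho\ge\langle v,\ddot v\rangle/\rho\ge-\rho$, so $\dot\rho\sin r-\rho\cos r$ is nondecreasing, with limit $0$ at $r=0$. Thus $\rho(r)/\sin r$ is nondecreasing, with limit $1$ at $r=0$. This forces $b=\pi$ and proves \eqref{R3}.

By \eqref{R1} we have $\rho((i+1)r)\le\rho((i-1)r)+2e^R\rho(ir)$ for $|r|\le R$. Induction gives
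\begin{equation}\label{R4}
\rho(ir)\le C_{i,R}\,\rho(r)\qquad\text{for }|r|\le R,\ i\in\mathbb N .
\end{equation}

Suppose that the proposition is false. Then for each $j$ there is a speed $\rho_j$, possibly in a different dimension, for which no $\lambda\in[\Lambda/4,\Lambda]$ works with $C=j$. We pass to subsequences without relabeling. By the Arzel\`a--Ascoli theorem, $\rho_j$ converges locally uniformly to a function that satisfies \eqref{R1} and \eqref{R3}. Its zero set is closed, contains $0$, misses $(0,\pi)$, and is symmetric about each of its points. Hence it is either $\{0\}$ or $P\mathbb Z$ with $P\ge\pi$.

On $[0,1]$, \eqref{R3} gives $|\sin(\sqrt\lambda\,r)|\le2\sqrt\Lambda\,\rho_j(r)$ for all $\lambda\le\Lambda$. So for large $j$ the desired inequality must fail in $[1,R]$. Let $p_j$ minimize $\rho_j$ on $[1,R]$. Then $\rho_j(p_j)\le1/j$. Therefore the zero set is $P\mathbb Z$, and we may assume $p_j\to mP$ with an integer $m\ge1$. Set
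\[
\omega_j=\frac{m\pi}{p_j},\qquad l_j=\Big\lfloor\frac{\sqrt\Lambda}{\omega_j}\Big\rfloor .
\]
Since $\omega_j\to\pi/P\le1<\sqrt\Lambda$, for large $j$ the integers $l_j$ are positive and bounded, and $(l_j\omega_j)^2\in[\Lambda/4,\Lambda]$. Hence there are $q_j\in[1,R]$ with
\begin{equation}\label{R5}
j\rho_j(q_j)<|\sin(l_j\omega_jq_j)|\le l_j|\sin(\omega_jq_j)| .
\end{equation}
In particular $\rho_j(q_j)\to0$, so we may assume $q_j\to m'P$ with an integer $m'\ge1$. Both $mq_j$ and $m'p_j$ tend to $mm'P$. By \eqref{R2}, \eqref{R4} and the choice of $p_j$,
\[
|mq_j-m'p_j|\le C'\big(\rho_j(q_j)+\rho_j(p_j)\big)\le2C'\rho_j(q_j),
\]
with $C'$ independent of $j$. It follows that
\[
|\sin(\omega_jq_j)|\le|\omega_jq_j-m'\pi|=\frac\pi{p_j}|mq_j-m'p_j|\le2\pi C'\rho_j(q_j).
\]
This contradicts \eqref{R5} for large $j$.
\end{proof}

We can now prove the main inequality. In the original time, we measure a trajectory on $I$ by
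\[
S(I)=\int_I\|\dot x\|+\max_I\Big(\|\nabla g(x)\|+\frac{\|\dot x\|}{\sqrt\beta}\Big).
\]
This quantity is also preserved by the normalization of time.

\begin{theorem}\label{thm:comp}
Let $0<L<\Lambda$ and $T>0$. There is $c>0$, depending only on $L$, $\Lambda$ and $T$, such that
\[
E(s)-E(t)\ \ge\ c\,S(I)^2\min_{\Lambda/4\le\lambda\le\Lambda}\kappa_\lambda(I)
\]
for every admissible pair, every $g\in\F_L$, every trajectory of \eqref{DS}, and every $I=[s,t]$ with $\tau(I)\le T$.
\end{theorem}

\begin{proof}
Replacing $(\beta,g,\Lambda,T)$ by $(L\beta,g/L,\Lambda/L,LT)$, we may assume $L=1$. We then normalize time. Below, $C$ denotes constants that depend only on $\Lambda$ and $T$. If $w=w(I)$ vanishes, so does $\kappa_\lambda(I)$. Assume $w>0$ and put
\[
D=E(s)-E(t)=\int_Ia\|\dot x\|^2,\qquad d=\sqrt{D/w},\qquad h_*=\sqrt{2e^4T}.
\]

\textbf{Step 1. Subdivision at slow points.}
Let $[p,q]\subset I$ have mass $m>0$. Cut it into $N=\max\{1,\lfloor m\rfloor\}$ cells of equal mass. This mass lies between $\min\{1,m\}$ and $2$. Let $r_j$ minimize $\|\dot x\|$ on the $j$th cell, and put $r_0=p$ and $r_{N+1}=q$. We call the intervals $[r_j,r_{j+1}]$ \emph{gaps}, and write $h_j=r_{j+1}-r_j$ and $\eps_j=\eps(r_j,r_{j+1})$. Each gap has mass at most $4$, so Lemma~\ref{lem:clock}(i) and superadditivity give
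\begin{equation}\label{S1}
\sum_{j=0}^Nh_j^2\le h_*^2 .
\end{equation}
If $m\ge1$, then $\sum_{j=1}^N\|\dot x(r_j)\|\le\int_p^qa\|\dot x\|$, and therefore
\begin{equation}\label{S2}
\sum_{j=0}^N\eps_j\le3\eps(p,q).
\end{equation}
If $[p,q]=I$, each cell has mass at least $w$. With the Cauchy--Schwarz inequality we obtain
\begin{equation}\label{S3}
\sum_{j=1}^N\|\dot x(r_j)\|^2\le d^2,\qquad\sum_{j=0}^N\Big(\int_{r_j}^{r_{j+1}}a\|\dot x\|\Big)^2\le4d^2,\qquad\sum_{j=1}^{N-1}\eps_j^2\le18d^2 .
\end{equation}

\textbf{Step 2. The trajectory follows one undamped solution, with pauses.}
Use the subdivision of $I$. Call the $j$th gap \emph{short} if $1\le j\le N-1$ and $h_j\le1/2$, and \emph{long} otherwise. By \eqref{S1} there are at most $2+4h_*^2$ long gaps. Their total duration is at most $R_0=(2+4h_*^2)h_*$.

The number of short gaps is not controlled. However, Lemma~\ref{lem:elem}(iii), \eqref{S1} and \eqref{S3} show that the speed on them is at most $Cd$. They also show that the total length traveled during short gaps is at most
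\[
3\sum_{j=1}^{N-1}h_j\eps_j\le Cd .
\]

Let $y$ be the undamped solution with $y(0)=x(r_1)$ and $\dot y(0)=0$, and put $G=\|\nabla g(x(r_1))\|$. Let $\chi:I\to[-R_0,R_0]$ be the continuous function with $\chi(r_1)=0$ that has slope $1$ on long gaps and slope $0$ on short gaps. Set
\[
\Delta(r)=\|x(r)-y(\chi(r))\|+\|\dot x(r)-\dot y(\chi(r))\| .
\]
Then $\Delta(r_1)\le d$. On a long gap, Lemma~\ref{lem:elem}(i) and \eqref{S3} give $\Delta\le C(\Delta(r')+d)$, where $r'$ is either endpoint. On a run of consecutive short gaps, $\chi$ is constant, so $\Delta$ varies by at most $Cd$. There are at most $C$ long gaps and maximal runs. Hence $\Delta\le Cd$ on all of $I$. Together with Lemma~\ref{lem:elem}(ii), this gives
\begin{equation}\label{S4}
S(I)\le C(G+d),\qquad G\le C\big(\|\dot x(r)\|+\|\nabla g(x(r))\|+d\big)\quad\text{for all }r\in I .
\end{equation}

\textbf{Step 3. Choice of the quadratic.}
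Let $\lambda=\omega^2$ be given by Proposition~\ref{prop:rest} for $y$ and $R=R_0+h_*$. We claim that
\begin{equation}\label{S5}
G\,|\sin\omega(q-p)|\le C\big(\eps(p,q)+(q-p)d\big)\qquad\text{for }s\le p\le q\le t .
\end{equation}
If $q-p\le1/2$, use $|\sin\omega(q-p)|\le\omega(q-p)$, then \eqref{S4} at $r=p$, and then Lemma~\ref{lem:elem}(iii).

If $1/2<q-p\le h_*$, compare $x$ on $[p,q]$ with $y(\chi(p)+\cdot-p)$ by Lemma~\ref{lem:elem}(i). Since $\Delta(p)\le Cd$, we get
\[
\|\dot y(\chi(p))\|+\|\dot y(\chi(p)+q-p)\|\le C\big(\eps(p,q)+d\big).
\]
Now \eqref{S5} follows from Proposition~\ref{prop:rest}, the subadditivity of $|\sin|$, and $d\le2(q-p)d$.

If $q-p>h_*$, then $[p,q]$ has mass greater than $4$ by Lemma~\ref{lem:clock}(i). Subdivide it as in Step~1. By \eqref{S1}, each gap falls under one of the two previous cases. Adding these estimates and using \eqref{S2} proves \eqref{S5}.

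\textbf{Step 4. Conclusion.}
Square \eqref{S5} and integrate with respect to $\nu$. Lemma~\ref{lem:nu}(ii) and (iii) give
\[
G^2J_\lambda(I)\le C(wD+w^2d^2)=2CwD .
\]
By Lemma~\ref{lem:lin}, $G^2\kappa_\lambda(I)\le CD$ and $d^2\kappa_\lambda(I)\le2D$. By \eqref{S4} we conclude that $S(I)^2\kappa_\lambda(I)\le CD$.
\end{proof}

\begin{remark}
The inequality has a converse. For $g=\lambda x^2/2$ one has $E(s)\le\max\{1,1/\lambda\}S(I)^2$. So the infimum of $(E(s)-E(t))/S(I)^2$ over $\F_L$ is at most a constant times $\min_{L/4\le\lambda\le L}\kappa_\lambda(I)$. Our constant $c$ is not explicit, because Proposition~\ref{prop:rest} is proved by compactness.
\end{remark}

\section{Convergence under the KL inequality}\label{sec:KL}

In this section and the next we assume that $\tau(t)\to+\infty$. This is necessary for any convergence to critical points. Indeed, a trajectory of \eqref{eq:norm} at rest at time $s$ satisfies $\dot x(q)=-\int_s^qk(p,q)\nabla g(x(p))\,dp$, so
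\begin{equation}\label{eq:fall}
\|x(t)-x(s)\|\le\tau([s,t])\max_{[s,t]}\|\nabla g(x)\| .
\end{equation}
If $\tau$ is bounded, then $\tau([s,t])$ is uniformly small for large $s$. A nonzero solution of \eqref{Q} released from rest at such a time never approaches $0$.

The class $\Theta_\eta$ of desingularizing functions is defined in Appendix~\ref{app:KL}.

\begin{theorem}\label{thm:equiv}
Let $(\alpha,\beta)$ be admissible with $\tau(t)\to+\infty$, and let $L>0$. The following are equivalent.
\begin{itemize}
\item[(a)] For each $\lambda\in(L/4,L]$ there is $C$ such that $\int_s^\infty|\dot x|\le C\sqrt{E(s)}$ for all solutions of \eqref{Q} and all $s\ge t_0$.
\item[(b)] For each $\lambda\in(L/4,L]$ there is $T>0$ such that $\kappa_\lambda(I)\ge1/2$ whenever $\tau(I)\ge T$.
\item[(c)] Condition \textbf{\textup{(NR)}} holds.
\item[(d)] There are $T,c>0$ such that $E(s)-E(t)\ge cS([s,t])^2$ for all $g\in\F_L$ and all trajectories, whenever $\tau([s,t])=T$.
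\item[(e)] There is $C$ with the following property. Let $g\in\F_L$, $\ell\in\R$, $\varphi\in\Theta_\eta$ and $s\ge t_0$. Suppose that a trajectory satisfies, for all $t\ge s$,
\[
\ell\le E(t)<\ell+\eta,\qquad\text{and}\qquad\varphi'\big(g(x(t))-\ell\big)\|\nabla g(x(t))\|\ge1\ \text{ if }g(x(t))>\ell .
\]
Then $\int_s^\infty\|\dot x\|\le C\big(\varphi(E(s)-\ell)+\sqrt{E(s)-\ell}\,\big)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). For $I=[s,t]$ put $u(r)=\int_r^tk(r,q)\,dq$. Then $\dot u=au-1$, $u(t)=0$ and $\int_Iu=\tau(I)$. Also $0\le u\le\sqrt{2\tau(I)}$ by Lemma~\ref{lem:clock}(ii). Solutions of the linear equation satisfy
\[
\frac d{dr}\Big(ux\dot x+\frac{x^2}2\Big)=2u\dot x^2-2uE .
\]
By (a), $\int_I\dot x^2\le\sqrt{2E(s)}\int_I|\dot x|\le CE(s)$. Integrating the identity over $I$, we get
\[
\tau(I)E(t)\le\int_IuE\le C\big(1+\sqrt{\tau(I)}\big)E(s).
\]
This implies (b).

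(b)$\Rightarrow$(c). Cut $I$ into $N\ge0$ consecutive intervals on which $\tau=T$, and a remainder on which $\tau<T$. By Lemma~\ref{lem:lin}, each of the first $N$ intervals has $\m\ge w\ge1/4$ and $J_\lambda\ge1/384$. Lemma~\ref{lem:clock}(iii) gives $\tau(I)\le C(N+1)$, while Lemma~\ref{lem:nu}(i) gives $2\lambda\tau_\lambda(I)\ge J_\lambda(I)\ge N/384$.

(c)$\Rightarrow$(d). Let $\lambda\in(L/4,L]$. By Lemma~\ref{lem:nu}(i) there is $T_\lambda$ such that $J_\lambda(I)\ge2$ whenever $\tau(I)=T_\lambda$. Since $|\partial_\lambda\sin^2(\sqrt\lambda h)|\le h^2$, Lemma~\ref{lem:nu}(ii) gives
\[
|J_{\lambda'}(I)-J_\lambda(I)|\le11|\lambda'-\lambda|\,\tau(I).
\]
Thus $\lambda$ has an open neighborhood on which $J_{\lambda'}(I)\ge1$ for all $I$ with $\tau(I)=T_\lambda$. By monotonicity the same holds when $\tau(I)\ge T_\lambda$. These neighborhoods cover $[\Lambda/4,\Lambda]$ for some $\Lambda>L$. A finite subcover and Lemma~\ref{lem:lin} provide $T$ such that
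\begin{equation}\label{eq:unif}
2\,\m(I)\ge\min_{\Lambda/4\le\lambda\le\Lambda}\kappa_\lambda(I)\ge1-e^{-1/6}\qquad\text{whenever }\tau(I)=T .
\end{equation}
Now (d) follows from Theorem~\ref{thm:comp}.

(d)$\Rightarrow$(e). We adapt the discrete KL argument of \cite{AB}. Define $s=s_0<s_1<\cdots$ by $\tau([s_j,s_{j+1}])=T$. These points exist by Lemma~\ref{lem:clock}(iii), because $\tau(t)\to+\infty$. They tend to infinity by superadditivity. With $E_j=E(s_j)-\ell$ and $S_j=S([s_j,s_{j+1}])$, statement (d) reads
\begin{equation}\label{eq:desc}
E_j-E_{j+1}\ge cS_j^2 .
\end{equation}
Suppose $E_j>0$. If $\|\dot x(s_j)\|^2\ge E_j$, then $S_j\ge\sqrt{E_j}$. Otherwise $g(x(s_j))-\ell>E_j/2$, and $\varphi'(E_j/2)S_j\ge1$ because $\varphi$ is concave. In both cases the concave function $\psi(r)=2\varphi(r/2)+2\sqrt r$ satisfies
\begin{equation}\label{eq:psi}
\psi'(E_j)S_j\ge1 .
\end{equation}
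Hence $\psi(E_j)-\psi(E_{j+1})\ge\psi'(E_j)(E_j-E_{j+1})\ge cS_j$. If $E_j=0$, then $E_{j+1}=S_j=0$. Summation gives
\begin{equation}\label{eq:tail}
\int_{s_j}^\infty\|\dot x\|\le\sum_{i\ge j}S_i\le\frac{\psi(E_j)}c,
\end{equation}
and (e) is the case $j=0$.

(e)$\Rightarrow$(a). Take $g(x)=\lambda x^2/2$, $\ell=0$, $\eta=+\infty$ and $\varphi(r)=\sqrt{2r/\lambda}$.
\end{proof}

\begin{theorem}\label{thm:conv}
Let $(\alpha,\beta)$ be admissible and satisfy \textbf{\textup{(NR)}}, with $\tau(t)\to+\infty$. Let $g\in\F_L$ and let $x$ be a bounded trajectory. Then $\nabla g(x(t))\to0$ and $\dot x(t)/\sqrt{\beta(t)}\to0$. If $g$ is a KL function, then $x$ has finite length and converges to a critical point of $g$.
\end{theorem}

\begin{proof}
The energy decreases to a finite limit $\ell$. Inequality \eqref{eq:desc} uses only (d), and it shows that $S_j\to0$. This proves the first two claims, and also that $g(x(t))\to\ell$. So $g=\ell$ on the compact set of limit points of $x$, and $x(t)$ approaches this set. By Lemma~\ref{lem:KL}, the hypotheses of (e) hold for large $s$. The length is therefore finite, and the limit is critical because $\nabla g(x(t))\to0$.
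\end{proof}

If $g$ is coercive, all trajectories are bounded, since $g(x(t))\le E(t_0)$. The KL property is required here of $g$ itself. In \cite{KL} it is required of $H(u,v)=g(u)+\frac12\|u-v\|^2$, which implies it for $g$ by taking $u=v$.

\section{Convergence rates}\label{sec:rates}

\begin{theorem}\label{thm:rates}
In the setting of Theorem~\ref{thm:conv}, suppose that $x(t)\to\bar x$ and that $g$ has \L{}ojasiewicz exponent $\theta\in[\frac12,1)$ at $\bar x$.
\begin{itemize}
\item[(i)] If $\theta=\frac12$, there is $c>0$ such that $\|x(t)-\bar x\|=O(e^{-c\tau(t)})$ and $|g(x(t))-g(\bar x)|=O(e^{-2c\tau(t)})$.
\item[(ii)] If $\theta>\frac12$, then $\|x(t)-\bar x\|=O\big(\tau(t)^{-\frac{1-\theta}{2\theta-1}}\big)$ and $|g(x(t))-g(\bar x)|=O\big(\tau(t)^{-\frac1{2\theta-1}}\big)$.
\end{itemize}
\end{theorem}

\begin{proof}
Use the notation of the proof of (d)$\Rightarrow$(e), with $T$ from \eqref{eq:unif}, $\ell=g(\bar x)$, $\varphi(r)=Kr^{1-\theta}$ and $s$ large. We may assume that $0<E_j\le1$ for all $j$. By \eqref{eq:desc} and \eqref{eq:psi}, $E_j-E_{j+1}\ge c'E_j^{2\theta}$ for some $c'>0$. For $\theta=\frac12$ the sequence decays geometrically. For $\theta>\frac12$, convexity of $r^{1-2\theta}$ gives
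\[
E_{j+1}^{1-2\theta}-E_j^{1-2\theta}\ge(2\theta-1)c',
\]
so $E_j=O(j^{-1/(2\theta-1)})$. For $t\in[s_j,s_{j+1}]$, \eqref{eq:tail} and \eqref{eq:desc} yield
\[
\|x(t)-\bar x\|\le CE_j^{1-\theta},\qquad|g(x(t))-g(\bar x)|\le E_j+\tfrac12S_j^2\le CE_j .
\]
Finally, $\tau(t)\le C(j+1)$ by \eqref{eq:unif} and Lemma~\ref{lem:clock}(iii).
\end{proof}

\begin{remark}
The exponents in (ii) cannot be improved uniformly in the initial point, for any pair. Let $g(x)=|x|^m/m$ near $0$, with $m=1/(1-\theta)$. Given a large $t$, start from rest at $u_0=(2\tau(t))^{-1/(m-2)}$. The energy inequality gives $|x|\le u_0$, and then \eqref{eq:fall} gives $x(t)\ge u_0/2$. This matches both bounds.
\end{remark}

We next give an easily checked sufficient condition for \textbf{(NR)}. It is of the type used for the linear oscillator in \cite{HT}.

\begin{proposition}\label{prop:window}
Suppose that there are $h<\pi/\sqrt L$ and $m>0$ such that every interval of normalized length $h$ has mass at least $m$. Then \textbf{\textup{(NR)}} holds. In particular, it holds for every $L$ if $\inf a>0$.
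\end{proposition}

\begin{proof}
Cut $I$ into cells $I_j$ of mass $m/4$, the last one possibly of smaller mass. Any three consecutive cells have total length less than $h$. Suppose that $I_j$ has two neighbors of mass $m/4$. Then $\nu(I_{j-1}\times I_{j+1})\ge(m/4)^2e^{-m}$. On this rectangle $|I_j|\le q-p\le h<\pi/\sqrt\lambda$, so $\sin^2(\sqrt\lambda(q-p))\ge c|I_j|^2$. At most three cells lack such neighbors, and each has length less than $h$. Hence $\sum_j|I_j|^2\le C(1+J_\lambda(I))$. On the other hand, $\tau(I)\le C\sum_j|I_j|^2$ by Lemma~\ref{lem:clock}. Lemma~\ref{lem:nu}(i) completes the proof.
\end{proof}

\begin{remark}
Conditions (L4) and (L7) of \cite{KL} together give $\beta\le C\alpha(\alpha+\dot\beta/\beta)$ for large $t$, and hence $\inf a>0$. So two of the ten conditions already imply \textbf{(NR)}.

If $\beta$ is a constant multiple of $\alpha^2$ and $\dot\alpha/\alpha^2\to0$, then $\tau(t)$ is comparable to $\int_{t_0}^t\alpha$ for large $t$. Theorem~\ref{thm:rates}(i) then gives the superlinear rates of \cite{KL}. In case (ii), it improves the exponent for the values from $2(1-\theta)/(2\theta-1)$ to $1/(2\theta-1)$.

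For $\alpha=t^p$ and $\beta=t^q$ with $p,q\ge0$, one has $\dot\tau(t)\sim t^{q-p}$. Our theorems apply whenever $p-1\le q\le2p$, while \cite{KL} treats $q=2p$.
\end{remark}

\section{On the strongly convex case and the sharpness of the assumptions}\label{sec:sharp}

For strongly convex objectives, Theorem~\ref{thm:comp} gives a decay estimate for every admissible pair, including those with vanishing damping.

\begin{corollary}
Let $(\alpha,\beta)$ be admissible, let $g\in\F_L$ be $\mu$-strongly convex, and let $\Lambda,T,c$ be as in Theorem~\ref{thm:comp}. If $t_0<t_1<\dots<t_N$ and $\tau([t_j,t_{j+1}])\le T$ for all $j$, then
\[
E(t_N)-\min g\le\big(E(t_0)-\min g\big)\exp\Big(-c\min\{1,\mu\}\sum_{j<N}\ \min_{\Lambda/4\le\lambda\le\Lambda}\kappa_\lambda([t_j,t_{j+1}])\Big).
\]
\end{corollary}

\begin{proof}
Since $2\mu(g-\min g)\le\|\nabla g\|^2$, we have $\min\{1,\mu\}(E(t_j)-\min g)\le S([t_j,t_{j+1}])^2$. Apply Theorem~\ref{thm:comp} on each interval.
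\end{proof}

The minimum over $\lambda$ stands inside the sum. A nonlinear oscillator can change its frequency as it loses energy, and so remain in resonance with coefficients that detune every linear one. In physics this mechanism is called autoresonance \cite{FF}. It produces the third example below.

\begin{proposition}\label{prop:ex}
Each of the following occurs for some pair of positive nondecreasing $C^\infty$ functions $\alpha,\beta$ with $\tau(t)\to+\infty$.
\begin{itemize}
\item[(i)] \textbf{\textup{(NR)}} holds for every $L$, although the hypothesis of Proposition~\ref{prop:window} fails for $L\ge\pi^2/2$.
\item[(ii)] For a prescribed $\lambda_0\in(L/4,L]$, the estimate in Theorem~\ref{thm:equiv}(a) holds for all $\lambda\in(L/4,L]\setminus\{\lambda_0\}$, but $(\mathrm Q_{\lambda_0})$ has a nonconvergent solution.
\item[(iii)] For every $\lambda>0$ all solutions of \eqref{Q} tend to $0$, but \eqref{DS} has a bounded nonconvergent trajectory for the strongly convex function $g(x)=x^2+\cos x-1$.
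\end{itemize}
\end{proposition}

\begin{proof}
We use the coefficients and the notation of Lemma~\ref{lem:stair}. They alternate almost undamped flights of durations $h_j$ with almost complete stops. In each example $\inf h_j>0$, so $\tau(t)\to+\infty$ by Lemma~\ref{lem:clock}(i). For \eqref{Q} with $\lambda=\omega^2$, Lemma~\ref{lem:stair} gives
\begin{equation}\label{eq:map}
|x_{j+1}-\cos(\omega h_j)x_j|+|v_{j+1}|\le C2^{-j}\sqrt{E_{j-1}} .
\end{equation}
Suppose that $\sup_j|\cos(\omega h_j)\cos(\omega h_{j+1})|<1$. Then there is $\gamma<1$ with $E_{j+2}\le\gamma E_{j-1}$ for all solutions and all large $j$. By the length bound in Lemma~\ref{lem:stair}, the estimate in (a) holds for this $\lambda$.

(i) Let $h_j$ alternate between $1$ and $\sqrt2$. Then $|\cos\omega\cos(\sqrt2\,\omega)|<1$ for every $\omega>0$, so (a) holds for every $L$. The flights of duration $\sqrt2$ have masses that tend to $0$.

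(ii) Let $h_j=\pi/\sqrt{\lambda_0}$. For the other $\lambda\in(L/4,L]$ we have $\sqrt{\lambda/\lambda_0}\in(\frac12,2)\setminus\{1\}$, so $|\cos(\omega h_j)|<1$. For $\lambda=\lambda_0$, take the solution with $(x_j,v_j)=(1,0)$ at a large index $j$. By \eqref{eq:map}, the later positions alternate in sign and have modulus at least $1/2$.

(iii) Here $g$ is even and $1\le g''\le3$. Let $P(z)$ be the half-period of the undamped oscillation with amplitude $z>0$. This function is smooth and takes values in $[\pi/\sqrt3,\pi]$. It tends to $\pi$ as $z\to0$ and to $\pi/\sqrt2$ as $z\to\infty$. So we can choose $z_*$ with $P'(z_*)\ne0$.

Begin the construction at a large index $i$, with the trajectory at rest at $z_*$. Choose successively
\[
h_j=P(z_j)+j^{-3/4},\qquad\text{where }z_j=|x_j| .
\]
An undamped solution released from rest at $x_j$ is at rest at $-x_j$ after time $P(z_j)$. Taylor's formula and Lemma~\ref{lem:stair} therefore show that the $x_j$ alternate in sign and that
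\[
z_{j+1}=z_j-\tfrac12g'(z_j)j^{-3/2}+O(j^{-3}),
\]
as long as $z_j$ is near $z_*$. The implied constant does not depend on $i$. For large $i$, the sequence $z_j$ thus stays near $z_*$ and converges to some $z_\infty>0$ with $P'(z_\infty)\ne0$. In particular, the trajectory does not converge.

Summing the recursion gives $z_j-z_\infty\sim g'(z_\infty)j^{-1/2}$. Hence $h_j-P(z_\infty)\sim bj^{-1/2}$ with $b\ne0$. For every $\omega>0$, the sequence $\sin^2(\omega h_j)$ then either has a positive limit or is asymptotic to $\omega^2b^2/j$. In both cases its sum diverges, so all tail products of $|\cos(\omega h_j)|$ vanish. By \eqref{eq:map}, every solution of \eqref{Q} satisfies $E_j\to0$.
\end{proof}

\begin{remark}
Admissibility cannot be dropped either, because the example of \cite{LRP} can be embedded in \eqref{DS}. Let $\alpha\equiv\log\frac94$. Let $\beta$ be smooth, positive and $1$-periodic, with integral $\alpha/5$ over a period. As $\beta$ concentrates at the integers, the period map between half-integers converges locally uniformly. In the limit, the positions at integer times obey
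\[
x_{j+1}=x_j+\tfrac49(x_j-x_{j-1})-\tfrac19g'(x_j).
\]
For $g=\lambda x^2/2$ with $\lambda\in[1,25]$, this recursion has spectral radius $2/3$. So (a) holds with $L=25$ once $\beta$ is concentrated enough.

Now let $g'(x)$ equal $25x$, $x+24$ and $25x-24$ on $(-\infty,1]$, $[1,2]$ and $[2,\infty)$, respectively. The recursion has the cycle $\frac1{1225}(792,-2208,2592)$, and $g''=25$ near these points. In a suitable norm, the limiting three-period map therefore sends a small closed ball around a point of the cycle into its interior. The same is true for concentrated $\beta$. Brouwer's theorem then gives a nonconstant periodic trajectory of \eqref{DS} for this strongly convex $g\in\F_{25}$.
\end{remark}

\appendix

\section{On staircase coefficients}

\begin{lemma}\label{lem:stair}
Let $i\ge1$, and let $0<h_j\le\bar h$ for $j\ge i$. There are positive nondecreasing $C^\infty$ functions $\alpha,\beta$ on $[t_0,+\infty)$ whose normalized time axis splits into consecutive intervals $F_i,B_i,F_{i+1},B_{i+1},\dots$ with
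\[
|F_j|=h_j,\qquad\m(F_j)\le2^{-j},\qquad\m(B_j)\ge j,\qquad\tau(B_j)\le4^{-j}.
\]
The coefficients before $F_j$ do not depend on $h_j,h_{j+1},\dots$.

Let $g\in\F_L$ be nonnegative. Denote by $x_j$, $v_j$ and $E_j$ the position, normalized velocity and energy of a trajectory at the start of $F_j$. If $y_j$ is the undamped solution with data $(x_j,v_j)$ at time $0$, then
\[
\|x_{j+1}-y_j(h_j)\|+\|v_{j+1}\|\le C2^{-j}\sqrt{E_j}.
\]
The length traveled from any $r\in F_j\cup B_j$ to the end of $B_j$ is at most $C\sqrt{E(r)}$. Here $C$ depends only on $L$ and $\bar h$.
\end{lemma}

\begin{proof}
We define $\alpha$ and $b=\sqrt\beta$ as functions of normalized time, so that $a=(\alpha+\dot b)/b$. On $F_j$ both are constant, with $\alpha/b\le2^{-j}/\bar h$. The interval $B_j$ has three stages.
\begin{enumerate}
\item During a time $2^{-j}/3$, the function $\alpha$ rises smoothly to a large value $A$.
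\item During a time $b$, both functions stay constant. This stage has mass $A$ and $\tau\le b^2/A$.
\item During a time $2^{-j}/3$, the function $b$ rises smoothly until $A/b\le2^{-j-1}/\bar h$.
\end{enumerate}
For large $A$, the bounds on $B_j$ follow from Lemma~\ref{lem:clock}(i) and (iii). The second stage takes one unit of the original time, so the coefficients are defined on all of $[t_0,+\infty)$.

Since $g\ge0$, we have $\|\dot x\|^2\le2E$ and $\|\nabla g(x)\|^2\le2Lg(x)\le2LE$. By Gronwall's lemma, as in Lemma~\ref{lem:elem}(i), the position at the end of $F_j$ is within $C2^{-j}\sqrt{E_j}$ of $y_j(h_j)$. For $r\le q$ in $B_j$,
\[
\dot x(q)=k(r,q)\dot x(r)-\int_r^qk(p,q)\nabla g(x(p))\,dp .
\]
By Lemma~\ref{lem:clock}(ii), the length traveled from $r$ to the end of $B_j$ is at most $C2^{-j}\sqrt{E(r)}$. The same formula with $[r,q]=B_j$ gives $\|v_{j+1}\|\le C2^{-j}\sqrt{E_j}$. Together with $|F_j|\le\bar h$, these bounds prove the remaining claims.
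\end{proof}

\section{On the KL property}\label{app:KL}

For $\eta\in(0,+\infty]$, the class $\Theta_\eta$ consists of the continuous concave functions $\varphi$ on $[0,\eta)$ that vanish at $0$ and have a positive continuous derivative on $(0,\eta)$. A differentiable function $g$ has the \emph{KL property} at $\bar x$ if, for some $\varphi\in\Theta_\eta$,
\[
\varphi'\big(g(x)-g(\bar x)\big)\|\nabla g(x)\|\ge1
\]
for all $x$ near $\bar x$ with $0<g(x)-g(\bar x)<\eta$. Such a $\varphi$ is called a desingularizing function, and $g$ is a \emph{KL function} if it has this property at every point. If one can take $\varphi(r)=Kr^{1-\theta}$, then $g$ has \emph{\L{}ojasiewicz exponent} $\theta$ at $\bar x$. An exponent below $\frac12$ can always be replaced by $\frac12$. Analytic functions and $C^1$ functions definable in an o-minimal structure are KL functions \cite{Lo,Ku}. The length estimate for gradient flows, which Theorem~\ref{thm:equiv}(e) extends, comes from the same works.

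\begin{lemma}[{\cite[Lemma 6]{BST}}]\label{lem:KL}
Let $g$ be a KL function that equals $\ell$ on a compact set $\Omega$. Then there are $\delta,\eta>0$ and $\varphi\in\Theta_\eta$ such that $\varphi'(g(x)-\ell)\|\nabla g(x)\|\ge1$ whenever $\operatorname{dist}(x,\Omega)<\delta$ and $\ell<g(x)<\ell+\eta$.
\end{lemma}

\end{document}
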